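# A short proof of parameter identifiability for the causal scale-mixture model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the causal scale-mixture model of Chen, Zhang and Chan, the log-scales of a time series follow a structural vector autoregression (SVAR) and are observed in temporally independent noise. Their main theorem states that the model is identifiable if the contemporaneous structure is acyclic, the last lag matrix has full rank, and the innovations are independent and non-Gaussian. We give a short elementary proof that these assumptions identify all the parameters. By the Cayley–Hamilton theorem, one linear combination of future observations is a second measurement of the present state in both of two competing models. The noise can therefore be removed before any coefficient is identified. With unit innovation variances, as in the original statement, the proof uses only second moments and does not need non-Gaussianity. With unknown variances, the same construction works under non-Gaussianity. The original statement also asserts that the latent processes coincide. We show that this clause is false in general, both pathwise and in distribution, and give the exact condition under which it holds pathwise.

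## 1 Introduction

The components of a time series may influence one another through their volatilities. Chen, Zhang and Chan [4] described this by a scale mixture whose log-scales obey an SVAR. After taking logarithms, one observes the SVAR plus a noise whose components may be dependent and non-Gaussian. A causal reading of the coefficients is useful only if the observations determine them, and Theorem 3.1 of [4] says that they do.

The obstacle is the noise. The approach of [4] first solves for the reduced-form coefficients and the noise covariance, and then removes a rotation by non-Gaussianity. In this paper we reverse the order. We first show that two equivalent models have the same noise covariance, without solving for any coefficient. One regression and a one-line induction then identify the coefficients.

There are two contributions. The first is this proof, which covers all the parameters and any lag order. Sections 4.1–4.3 contain the whole argument for the unit innovation variances assumed in [4]. Section 4.4 adds the case of unknown variances, which is mentioned in footnote 1 of [4].

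The second contribution concerns the clause $\tilde{\mathbf y}_t=\mathbf y_t$ in the original theorem, which says that the two latent processes are equal. This clause cannot be proved as written, because it has counterexamples. We prove it when one latent process is a function of the other, which rules out any ambiguity of rotation, permutation or scale. We also prove equality in distribution when the noise has an exponential moment.

## 2 Related work

The classical tool for an autoregression observed in white noise is the system of high-order Yule–Walker equations; see [12] for the scalar case. Following Zhang and Hyvärinen [18], the authors of [4] arrange the autocovariances in a block matrix
$$\mathbf H=[\mathbf R_{\mathbf x}(L+i-j)]_{i,j=1}^L,$$
show that it is invertible, and solve for the reduced-form coefficients. (We rely here on the main text of [4] and have not seen its appendix.) This route has the advantage of providing an estimator. However, its residuals still mix the innovations with $L+1$ noise vectors. More recently, Gibaud and Barraquand [7] treated first-order Gaussian models in one and two dimensions by symbolic rank computations.

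Without observation noise, there are two standard ways to identify an acyclic structure. The first uses non-Gaussianity [15, 9] and rests on the identifiability of independent component analysis (ICA) [5]. The second uses equal error variances. It is due to Peters and Bühlmann [13], and Chen, Drton and Wang [3] gave a short proof. The induction in Section 4.3 is a condensed matrix form of that idea. If cycles are allowed, equal variances generally leave a rotation undetermined [14].

Our other ingredients also have precedents. Eliminating a hidden state by Cayley–Hamilton is classical in linear systems theory; see, for example, [1, Appendix F]. The closest construction we know in causal discovery is the generalized residual of Geiger et al. [6], which they combine with overcomplete ICA. Neighboring observations serve as measurements of a latent state in [8]. Equation (7) below is a local form of the identity associated with Kotlarski's lemma [10]. The Hessian argument after it follows the method of Yeredor [17] and Theis [16].

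The simplification here comes from choosing a single filter that works for both competing models. It has two advantages: (1) there is no autocovariance system to set up, prove nonsingular and solve; (2) the same filter removes the noise from second moments and from characteristic functions, so no latent-confounder problem arises. None of the identifiability results above is invoked in our proofs.

## 3 Causal scale-mixture model and its identifiability

The observed $m$-vector is the element-wise product $\mathbf z_t=\mathbf u_t\odot\boldsymbol\sigma_t$, where $\boldsymbol\sigma_t$ is positive and $\mathbf u_t$ has nonzero entries. With $\mathbf x_t=\log|\mathbf z_t|$, $\mathbf y_t=\log\boldsymbol\sigma_t$ and $\boldsymbol\eta_t=\log|\mathbf u_t|$, the model of order $L\ge1$ is
$$
\mathbf x_t=\mathbf y_t+\boldsymbol\eta_t,\qquad
\mathbf y_t=\mathbf A_0\mathbf y_t+\sum_{\tau=1}^L\mathbf B_\tau\mathbf y_{t-\tau}+\boldsymbol\epsilon_t,\qquad t\in\mathbb Z. \tag{1}
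$$
All variables in (1) have finite second moments. The $\boldsymbol\eta_t$ are independent over time, and the process $\boldsymbol\eta$ is independent of the process $\mathbf y$. The $\boldsymbol\epsilon_t$ are i.i.d. innovations, so $(\boldsymbol\epsilon_s)_{s>t}$ is independent of $(\mathbf y_s)_{s\le t}$. The stationary solution of a stable SVAR has this property. The assumptions of [4] are as follows.

- $\mathcal A_1$: The vectors $\boldsymbol\eta_t$ and $\boldsymbol\epsilon_t$ have mean zero. The covariance $\boldsymbol\Sigma_\eta$ of $\boldsymbol\eta_t$ is arbitrary. The vector $\boldsymbol\epsilon_t$ has independent components and covariance $\boldsymbol\Sigma_\epsilon=\mathbf I$.
- $\mathcal A_2$: Some ordering of the coordinates makes $\mathbf A_0$ strictly lower triangular, and $\mathbf B_L$ is invertible.
- $\mathcal A_3$: The components of $\boldsymbol\epsilon_t$ are non-Gaussian.

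We write $\mathcal A_1'$ for the weaker form of $\mathcal A_1$ in which $\boldsymbol\Sigma_\epsilon$ is any diagonal matrix with positive diagonal.

Let $\mathbf A=(\mathbf I-\mathbf A_0)^{-1}$. By $\mathcal A_2$, it has unit diagonal and is lower triangular in the causal ordering. Throughout, we compare two models with the same $m$ and $L$, and mark the second with tildes. Their causal orderings may differ.

**Lemma 3.1** *Let two models satisfy $\mathcal A_1'$ and $\mathcal A_2$, and let $n=2mL$. There are real numbers $c_1,\dots,c_n$, the same for both models, such that in each model*
$$
\sum_{j=1}^n c_j\mathbf x_{t+j}=\mathbf y_t+\mathbf r_t, \tag{2}
$$
*where $\mathbf r_t$ has mean zero and is independent of $(\mathbf y_s,\boldsymbol\eta_s)_{s\le t}$.*

This second measurement of $\mathbf y_t$ leads to the main result.

**Theorem 3.1** *Let two models satisfy $\mathcal A_2$, and suppose that either*

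*(i) both satisfy $\mathcal A_1$, and $\mathbb E[\mathbf x_t\mathbf x_s^T]=\mathbb E[\tilde{\mathbf x}_t\tilde{\mathbf x}_s^T]$ for all $s,t$; or*

*(ii) both satisfy $\mathcal A_1'$ and $\mathcal A_3$, and the processes $\mathbf x$ and $\tilde{\mathbf x}$ have the same distribution.*

*Then $\tilde{\boldsymbol\Sigma}_\eta=\boldsymbol\Sigma_\eta$, $\tilde{\boldsymbol\Sigma}_\epsilon=\boldsymbol\Sigma_\epsilon$, $\tilde{\mathbf A}=\mathbf A$, and $\tilde{\mathbf B}_\tau=\mathbf B_\tau$ for all $\tau$.*

Either case alone implies every assertion about the parameters in Theorem 3.1 of [4]. The remaining assertion, $\tilde{\mathbf y}_t=\mathbf y_t$, is corrected as follows.

**Proposition 3.1** *Let two models satisfy $\mathcal A_1'$ and $\mathcal A_2$ and generate the same process $\mathbf x$. Then:*

*(a) $\tilde{\mathbf y}_t=\mathbf y_t$ almost surely if and only if $\mathbb E[\tilde{\mathbf y}_t^T\boldsymbol\eta_t]=0$. In particular, equality holds whenever $\tilde{\mathbf y}_t$ is a function of the process $\mathbf y$.*

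*(b) $\mathbb E[\tilde{\mathbf y}_t\mid \mathbf x_s,\,s\le t]=\mathbb E[\mathbf y_t\mid \mathbf x_s,\,s\le t]$ almost surely.*

*(c) If each $\boldsymbol\eta_t$ satisfies $\mathbb E e^{c\|\boldsymbol\eta_t\|}<\infty$ for some $c>0$, then the processes $\mathbf y$ and $\tilde{\mathbf y}$ have the same distribution.*

Part (c) covers the Gaussian noise used for estimation in [4].

## 4 Identification of the parameters and causal structure

In this section we prove Lemma 3.1 and Theorem 3.1.

### 4.1 A second measurement of $\mathbf y_t$

Stack $\mathbf Y_t=(\mathbf y_t,\dots,\mathbf y_{t-L+1})$. Then $\mathbf Y_t=\mathbf F\mathbf Y_{t-1}+(\mathbf A\boldsymbol\epsilon_t,\mathbf 0,\dots,\mathbf 0)$, where
$$
\mathbf F(\mathbf v_1,\dots,\mathbf v_L)=\Big(\sum_{\tau=1}^L\mathbf A\mathbf B_\tau\mathbf v_\tau,\ \mathbf v_1,\dots,\mathbf v_{L-1}\Big).
$$
Since $\mathbf A\mathbf B_L$ is invertible, $\mathbf F$ has trivial kernel. The same holds for $\tilde{\mathbf F}$. The product of their characteristic polynomials therefore has a nonzero constant term, and we scale it to the form $1-\sum_{j=1}^n c_j\lambda^j$. By Cayley–Hamilton,
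$$
\sum_j c_j\mathbf F^j=\mathbf I=\sum_j c_j\tilde{\mathbf F}^j .
$$
In either model, $\mathbf Y_{t+j}-\mathbf F^j\mathbf Y_t$ is a linear function of the innovations after time $t$. Hence so is $\sum_jc_j\mathbf Y_{t+j}-\mathbf Y_t$. Taking the first block and adding $\sum_jc_j\boldsymbol\eta_{t+j}$ gives (2), with $\mathbf r_t$ linear in $(\boldsymbol\epsilon_s,\boldsymbol\eta_s)_{t<s\le t+n}$. This proves Lemma 3.1. ∎

### 4.2 Identification of $\boldsymbol\Sigma_\eta$

By (1) and (2),
$$
\mathbb E[\mathbf y_t\mathbf y_s^T]=\mathbb E[\mathbf x_t\mathbf x_s^T]\quad(s\ne t),\qquad
\mathbb E[\mathbf y_t\mathbf y_t^T]=\sum_jc_j\,\mathbb E[\mathbf x_{t+j}\mathbf x_t^T]. \tag{3}
$$
The right-hand sides are the same in both models. Thus $\mathbf y$ and $\tilde{\mathbf y}$ have the same second moments, and
$$\boldsymbol\Sigma_\eta=\mathbb E[\mathbf x_t\mathbf x_t^T]-\mathbb E[\mathbf y_t\mathbf y_t^T]=\tilde{\boldsymbol\Sigma}_\eta.$$

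### 4.3 Identification of $\mathbf A_0$ and $\mathbf B_\tau$

Put $\mathbf W=\tilde{\mathbf A}^{-1}\mathbf A$ and $\mathbf D_\tau=\mathbf W\mathbf B_\tau-\tilde{\mathbf B}_\tau$. Inserting $\mathbf y$ into the equations of the second model gives
$$
\tilde{\mathbf A}^{-1}\mathbf y_t-\sum_\tau\tilde{\mathbf B}_\tau\mathbf y_{t-\tau}
=\mathbf W\boldsymbol\epsilon_t+\sum_\tau\mathbf D_\tau\mathbf y_{t-\tau}. \tag{4}
$$
With $\tilde{\mathbf y}$ in place of $\mathbf y$, the left side would be $\tilde{\boldsymbol\epsilon}_t$. By Section 4.2, it therefore has second-moment matrix $\tilde{\boldsymbol\Sigma}_\epsilon$ and is orthogonal in $L^2$ to $\mathbf y_{t-1},\dots,\mathbf y_{t-L}$.

The term $\mathbf W\boldsymbol\epsilon_t$ is also orthogonal to these lags. So the last sum in (4) is orthogonal to itself and vanishes. If $\tau$ were the smallest lag with $\mathbf D_\tau\neq\mathbf 0$, the covariance of that sum with $\boldsymbol\epsilon_{t-\tau}$ would be $\mathbf D_\tau\mathbf A\boldsymbol\Sigma_\epsilon\ne\mathbf 0$. Hence
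$$
\tilde{\mathbf B}_\tau=\mathbf W\mathbf B_\tau\ \text{ for all }\tau,\qquad
\tilde{\boldsymbol\Sigma}_\epsilon=\mathbf W\boldsymbol\Sigma_\epsilon\mathbf W^T. \tag{5}
$$

It remains to show that $\mathbf W=\mathbf I$. In case (i), the rows of $\mathbf W$ have unit length by (5), so for every $j$,
$$
W_{jj}=1\quad\Longrightarrow\quad W_{jk}=0\ \text{ for all }k\ne j. \tag{6}
$$
Relabel the coordinates of both models together so that $\tilde{\mathbf A}$ is lower triangular. Suppose that the rows of $\mathbf W$ before row $j$ are those of $\mathbf I$. Since $\mathbf A=\tilde{\mathbf A}\mathbf W$,
$$
1=A_{jj}=W_{jj}+\sum_{k<j}\tilde A_{jk}W_{kj}=W_{jj}.
$$
By (6), row $j$ is also that of $\mathbf I$. Induction gives $\mathbf W=\mathbf I$, which with (5) proves case (i). ∎

### 4.4 Unknown innovation variances

Unit variances were used only to obtain (6). For case (ii), we derive (6) from non-Gaussianity instead. We use one textbook fact.

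**Fact.** *If $\mathbb E e^{c\|\mathbf v\|}<\infty$ for some $c>0$, then any random vector whose characteristic function agrees with that of $\mathbf v$ near the origin has the distribution of $\mathbf v$.*

Indeed, corresponding linear projections have the same moments [11, Section 2.3], and these moments determine their distributions [2, Theorem 30.1].

For a square-integrable $\mathbf v$, let $\psi_{\mathbf v}(\mathbf a)=\log\mathbb E e^{i\mathbf a^T\mathbf v}$, with $\psi_{\mathbf v}(\mathbf 0)=0$. This function is defined and twice continuously differentiable near the origin. All identities below are meant there.

By (2), $\mathbf x_t-\sum_jc_j\mathbf x_{t+j}=\boldsymbol\eta_t-\mathbf r_t$. Since $\mathbf y_t$, $\boldsymbol\eta_t$ and $\mathbf r_t$ are independent and $\mathbb E\mathbf r_t=\mathbf 0$,
$$
\frac{\mathbb E\big[(\mathbf x_t-\sum_jc_j\mathbf x_{t+j})\,e^{i\mathbf a^T\mathbf x_t}\big]}{\mathbb E\, e^{i\mathbf a^T\mathbf x_t}}
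=\frac{\mathbb E\big[\boldsymbol\eta_t\,e^{i\mathbf a^T\boldsymbol\eta_t}\big]}{\mathbb E\, e^{i\mathbf a^T\boldsymbol\eta_t}}
=-i\nabla\psi_{\boldsymbol\eta_t}(\mathbf a). \tag{7}
$$
The left side is the same in both models, so $\psi_{\boldsymbol\eta_t}=\psi_{\tilde{\boldsymbol\eta}_t}$ for every $t$. Subtracting the noise terms from $\psi_{(\mathbf x_t,\dots,\mathbf x_{t-L})}$ gives
$$\psi_{(\mathbf y_t,\dots,\mathbf y_{t-L})}=\psi_{(\tilde{\mathbf y}_t,\dots,\tilde{\mathbf y}_{t-L})}.$$

The linear map on the left of (4) sends these two vectors to $\mathbf W\boldsymbol\epsilon_t$ and $\tilde{\boldsymbol\epsilon}_t$. Writing $g_k=\psi_{\epsilon_{kt}}$ and $\tilde g_j=\psi_{\tilde\epsilon_{jt}}$, we obtain
$$
\sum_k g_k\big((\mathbf W^T\mathbf a)_k\big)=\sum_j\tilde g_j(a_j).
$$
Take Hessians and multiply on the right by $\mathbf W^{-T}$. Entry $(j,k)$ reads
$$
W_{jk}\,g_k''\big((\mathbf W^T\mathbf a)_k\big)=\tilde g_j''(a_j)\,(\mathbf W^{-1})_{kj}. \tag{8}
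$$
Suppose that $W_{jk}\neq0$ and $W_{lk}\ne0$ with $l\ne j$. Varying $a_l$ alone in (8) shows that $g_k''$ is constant near zero. Then $g_k(s)=-\operatorname{Var}(\epsilon_{kt})s^2/2$ near zero, so $\epsilon_{kt}$ is Gaussian by the Fact. This contradicts $\mathcal A_3$.

Thus $\mathbf W$ has at most one nonzero entry in each column. Being invertible, it has exactly one in each row. This gives (6) and proves case (ii). ∎

## 5 The latent process

### 5.1 Proof of Proposition 3.1

Equations (3) and (7) use only $\mathcal A_1'$ and $\mathcal A_2$, so they apply here.

(a) By (3) and the independence of $\tilde{\mathbf y}_t$ and $\tilde{\boldsymbol\eta}_t$, we have $\mathbb E\|\mathbf y_t\|^2=\mathbb E\|\tilde{\mathbf y}_t\|^2=\mathbb E[\tilde{\mathbf y}_t^T\mathbf x_t]$. Therefore
$$
\mathbb E\|\tilde{\mathbf y}_t-\mathbf y_t\|^2=2\,\mathbb E[\tilde{\mathbf y}_t^T(\mathbf x_t-\mathbf y_t)]=2\,\mathbb E[\tilde{\mathbf y}_t^T\boldsymbol\eta_t].
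$$
If $\tilde{\mathbf y}_t$ is a function of $\mathbf y$, it is independent of $\boldsymbol\eta_t$, and the right side vanishes.

(b) By Lemma 3.1, both sides equal $\mathbb E[\sum_jc_j\mathbf x_{t+j}\mid\mathbf x_s,\,s\le t]$.

(c) By (7) and the Fact, $\boldsymbol\eta$ and $\tilde{\boldsymbol\eta}$ have the same distribution. On any finite set of times, the joint characteristic functions therefore satisfy $\varphi_{\mathbf y}\varphi_{\boldsymbol\eta}=\varphi_{\tilde{\mathbf y}}\varphi_{\boldsymbol\eta}$. The exponential moments make $\varphi_{\boldsymbol\eta}$ real analytic, so it is nonzero on a dense set. By continuity, $\varphi_{\mathbf y}=\varphi_{\tilde{\mathbf y}}$. ∎

### 5.2 Counterexamples

Both examples use the stationary scalar model
$$x_t=y_t+\eta_t,\qquad y_t=\tfrac12y_{t-1}+\epsilon_t,$$
and satisfy $\mathcal A_1$–$\mathcal A_3$.

**The latent path is not determined.** Let $w_t$ and $\eta_t$ be $\mathcal N(0,\frac12)$, let $b_t$ be uniform on $\{\pm1/\sqrt2\}$, and let all these variables be independent. Then $\epsilon_t=w_t+b_t$ is non-Gaussian with unit variance.

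Reflect $(w_0,w_1,\eta_0)$ in the plane orthogonal to $(1,-\frac12,-1)$:
$$
(\tilde w_0,\tilde w_1,\tilde\eta_0)=(w_0+\delta,\ w_1-\tfrac12\delta,\ \eta_0-\delta),\qquad
\delta=-\tfrac89\big(w_0-\tfrac12w_1-\eta_0\big).
$$
Leave all other $w_t$, $\eta_t$ and all $b_t$ unchanged. A reflection preserves an isotropic Gaussian distribution, so the result is again a valid model. It has $\tilde y_0=y_0+\delta$ and $\tilde y_t=y_t$ for $t\ne0$. Hence $\tilde x_t=x_t$ for every $t$, while $\tilde y_0\ne y_0$ almost surely. If $u_t$ and $\tilde u_t$ are given the same independent signs, then also $\tilde z_t=z_t$.

**The latent distribution is not determined.** Let $f$ be the density proportional to $(\sin v/v)^4$, rescaled to unit variance. Its characteristic function $\varphi$ vanishes outside some interval $[-\rho,\rho]$. The function $\tilde f(v)=f(v)(1+\cos4\rho v)$ has Fourier transform
$$
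\tilde\varphi(a)=\varphi(a)+\tfrac12\varphi(a+4\rho)+\tfrac12\varphi(a-4\rho),
$$
which equals $\varphi$ on $[-2\rho,2\rho]$. So $\tilde f$ is a different density with mean zero and unit variance. Neither density is Gaussian.

Give $\eta_t$, $\tilde\eta_t$ and $\epsilon_t$ the density $f$, and give $\tilde\epsilon_t$ the density $\tilde f$. For a finitely supported sequence $(a_t)$,
$$
\mathbb E\, e^{i\sum_ta_tx_t}=\prod_t\varphi(a_t)\ \prod_s\varphi\Big(\sum_{t\ge s}2^{s-t}a_t\Big).
$$
The same formula holds for $\tilde x$, with $\tilde\varphi$ in the second product. If some $|a_t|>\rho$, both expressions vanish. Otherwise every argument in the second product lies in $[-2\rho,2\rho]$, and they agree again. Thus $x$ and $\tilde x$ have the same distribution. The processes $y$ and $\tilde y$ do not, since $y_t-\frac12y_{t-1}$ has density $f$ and $\tilde y_t-\frac12\tilde y_{t-1}$ has density $\tilde f$.

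## 6 Conclusion

When the last lag matrix is invertible, future observations supply a second measurement of the latent state that is common to any two competing models. Under acyclicity, this gives a short proof that all parameters of the causal scale-mixture model are identifiable. Second moments suffice if the innovations have unit variances, and non-Gaussianity suffices if their variances are unknown. The conditional mean of the latent state given the observations up to that time is also determined. Equality of the latent paths, or of their distributions, requires further conditions such as those in Proposition 3.1.

## References

[1] N. Agarwal, D. Suo, X. Chen, and E. Hazan. Spectral state space models. arXiv:2312.06837, 2023.

[2] P. Billingsley. *Probability and Measure*. Third edition, Wiley, 1995.

[3] W. Chen, M. Drton, and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 106:973–980, 2019.

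[4] Z. Chen, K. Zhang, and L. Chan. Causal discovery with scale-mixture model for spatiotemporal variance dependencies. In *Advances in Neural Information Processing Systems 25*, pages 1727–1735, 2012.

[5] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36:287–314, 1994.

[6] P. Geiger, K. Zhang, M. Gong, D. Janzing, and B. Schölkopf. Causal inference by identification of vector autoregressive processes with hidden components. In *Proceedings of ICML*, 2015. arXiv:1411.3972.

[7] J. Gibaud and F. Barraquand. From theoretical to practical identifiability in autoregressive state-space models. arXiv:2612.13432, 2026.

[8] Y. Hu and M. Shum. Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics*, 171:32–44, 2012.

[9] A. Hyvärinen, K. Zhang, S. Shimizu, and P. O. Hoyer. Estimation of a structural vector autoregression model using non-Gaussianity. *Journal of Machine Learning Research*, 11:1709–1731, 2010.

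[10] I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20:69–76, 1967.

[11] E. Lukacs. *Characteristic Functions*. Second edition, Griffin, 1970.

[12] M. Pagano. Estimation of models of autoregressive signal plus white noise. *Annals of Statistics*, 2:99–108, 1974.

[13] J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101:219–228, 2014.

[14] S. Seyedi HasanAbadi, F. Arab, E. Nozari, and A. Ghassami. Causal discovery in structural VAR models under equal noise variance. arXiv:2605.21846, 2026.

[15] S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030, 2006.

[16] F. J. Theis. A new concept for separability problems in blind source separation. *Neural Computation*, 16:1827–1850, 2004.

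[17] A. Yeredor. Blind source separation via the second characteristic function. *Signal Processing*, 80:897–902, 2000.

[18] K. Zhang and A. Hyvärinen. A general linear non-Gaussian state-space model: Identifiability, identification, and applications. In *Proceedings of ACML*, pages 113–128, 2011.
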